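\documentclass{article}
\usepackage{latexsym}
\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\Appx}{\mathit{Appx}}
\newcommand{\lub}{\mathit{lub}}
\newcommand{\glb}{\mathit{glb}}
\newcommand{\lfp}{\mathit{lfp}}
\newcommand{\leqp}{\leq_p}
\newcommand{\KK}{\mathrm{KK}}
\newcommand{\WF}{\mathrm{WF}}
\newcommand{\LC}{L^c}
\newcommand{\st}{\mathit{st}}
\newcommand{\hA}{\widehat{A}}
\newcommand{\hB}{\widehat{B}}
\newcommand{\eop}{\hfill$\Box$\medskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{A short proof of the ultimate approximation theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Denecker, Marek and Truszczy\'nski proved that every operator on a complete
lattice has a most precise partial approximation, and that this {\em
ultimate} approximation has the most precise Kripke-Kleene and well-founded
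fixpoints and the largest set of exact stable fixpoints. We give a shorter
proof under the same hypotheses. It includes the existence and the iterative
construction of the well-founded fixpoint.

We extend each partial approximation to the whole bilattice in the least
precise way. This extension preserves the precision ordering and satisfies a
one-sided form of symmetry. These two properties reduce the theorem to basic
facts about least fixpoints on complete lattices.
\end{abstract}

\section{INTRODUCTION}

A logic program, a default theory or an autoepistemic theory gives rise to an
operator on a complete lattice, and its intended models are found among the
fixpoints of that operator. The operator is seldom monotone. One therefore
replaces it by a monotone operator on pairs, each pair being read as a lower
and an upper bound.

This method grew out of the alternating fixpoint of Van Gelder \cite{vg93}
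and the work of Fitting on bilattices \cite{fi02}. Denecker, Marek and
Truszczy\'nski gave it an abstract form in \cite{dmt00}, using symmetric
operators defined on all pairs. In \cite{dmt02} they turned to {\em partial
approximations}, which are defined only on consistent pairs, and proved three
statements about an arbitrary operator $O$ on a complete lattice. First, every
partial approximation of $O$ has a least fixpoint, the {\em Kripke-Kleene}
fixpoint, and a least stable fixpoint, the {\em well-founded} fixpoint, which
is the limit of iterated stable revision. Second, when the approximation is
made more precise, these two fixpoints can only gain precision and no exact
stable fixpoint is lost. Third, $O$ has a most precise partial approximation,
given by an explicit formula. Together these statements form the main result
of \cite{dmt02} (Theorems 3.7, 4.2, 4.3 and 4.5 and Corollary 4.4 there). We
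call it the {\em ultimate approximation theorem}.

The third statement is quickly verified. The work lies in the other two,
because stable revision is defined only on some pairs, and it takes least
fixpoints in intervals that vary with the pair. The proof in \cite{dmt02}
singles out a class of {\em prudent} pairs. It shows that this class is closed
under revision and under limits of chains, that revision is increasing and
monotone on it, and that it grows with the precision of the approximation.
Several transfinite inductions complete the argument. The journal version
\cite[Theorem 3.11]{dmt04} also rests on the poset of prudent pairs, and later
generalizations start from it \cite{crs18,ly21,vbd25}.

It is known that stable revision is much easier to handle for operators
defined on all pairs \cite{vgd04,ky23}. It is also known that, for a {\em
symmetric} operator, the two forms of revision have the same consistent
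fixpoints \cite[Lemma 4.1 and Theorem 4.2]{dmt04}.\footnote{Our references to
\cite{dmt04} follow the account of that paper in \cite{ly21}.} This suggests
extending a partial approximation to all pairs. However, symmetric extensions
cannot preserve precision, since two comparable symmetric operators are equal.
The possibility of a theory without symmetry is mentioned in \cite{dmt04}, but
Liu and You \cite[Example 3]{ly21} showed that an arbitrary monotone extension
may lose stable fixpoints.

We show that the {\em least} monotone extension avoids both obstacles. It
preserves precision by its definition. It also satisfies one of the two
inequalities that make up symmetry, and that inequality is enough to recover
the stable fixpoints. The whole theorem then follows from three short
propositions.

Our contribution is this observation and the proof built on it. The formula
for the least extension is standard in order theory, where it is an instance
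of a left Kan extension. Proposition \ref{sub} adapts arguments familiar from
the symmetric theory \cite{fi02,dmt00}, and Proposition \ref{agree} is a
one-sided version of the result of \cite{dmt04} just mentioned. Both are
proved here in full. The complexity results of \cite{dmt02} are a separate
matter, which we do not treat.

\section{PRELIMINARIES}

Throughout, $\langle L,\leq\rangle$ is a complete lattice with bounds $\bot$
and $\top$, and $[x,y]=\{z\in L\colon x\leq z\leq y\}$. Operators are compared
pointwise. By the Knaster-Tarski theorem \cite{ta55}, a monotone operator $f$
on a complete lattice has a least fixpoint $\lfp(f)$, and
\begin{equation}\label{kt}
f(x)\leq x \quad\mbox{implies}\quad \lfp(f)\leq x.
\end{equation}
If $g$ is also monotone, taking $x=\lfp(g)$ shows that
\begin{equation}\label{cmp}
f\leq g \quad\mbox{implies}\quad \lfp(f)\leq\lfp(g).
\end{equation}
The {\em iterates} of $f$ start at the least element, apply $f$ at successor
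ordinals and take least upper bounds at limit ordinals. They form an
increasing sequence that is eventually equal to $\lfp(f)$ \cite{cc79}. We need
this fact only for the clause of the theorem that concerns iteration.

The {\em precision} ordering on $L^2$ is given by
\[
(x,y)\leqp(x',y') \quad\mbox{if}\quad x\leq x' \mbox{ and } y'\leq y.
\]
It makes $L^2$ a complete lattice with least element $(\bot,\top)$. Its least
upper bounds, written $\lub_p$, are computed by taking $\lub$ in the first
coordinate and $\glb$ in the second. Monotonicity and least fixpoints of
operators on pairs always refer to $\leqp$. We write $E^1$ and $E^2$ for the
coordinates of such an operator $E$.

A pair $(x,y)$ is {\em consistent} if $x\leq y$ or, equivalently, if
$(x,y)\leqp(y,x)$. It is {\em exact} if $x=y$. The consistent pairs form the
set $\LC$. Every pair below a consistent pair is consistent, and the only
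consistent pair above $(x,x)$ is $(x,x)$ itself.

\section{SUBSYMMETRIC OPERATORS}

We call an operator $E\colon L^2\to L^2$ {\em subsymmetric} if it is monotone
and
\begin{equation}\label{ss}
E^1(x,y)\leq E^2(y,x) \quad\mbox{for all } x,y\in L.
\end{equation}
It is {\em symmetric} if equality always holds in (\ref{ss}).

For a monotone $E$, the maps $E^1(\cdot,y)$ and $E^2(x,\cdot)$ are monotone
operators on $L$. As in \cite{dmt00}, the {\em stable operator} of $E$ is
defined on all of $L^2$ by
\[
E^{\st}(x,y)=\bigl(\lfp(E^1(\cdot,y)),\ \lfp(E^2(x,\cdot))\bigr).
\]
A fixpoint $(x,y)$ of $E^{\st}$ satisfies $x=E^1(x,y)$ and $y=E^2(x,y)$, so it
is a fixpoint of $E$.

\begin{proposition}\label{sub}
If $E$ is subsymmetric, then $E$ maps $\LC$ into $\LC$, the pair $\lfp(E)$ is
consistent, and $E^{\st}$ is subsymmetric.
\end{proposition}
Proof: If $x\leq y$, then $E^1(x,y)\leq E^1(y,x)\leq E^2(x,y)$. This is the
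first assertion.

Let $(a,b)=\lfp(E)$. By (\ref{ss}),
\[
E^1(b,a)\leq E^2(a,b)=b \quad\mbox{and}\quad a=E^1(a,b)\leq E^2(b,a).
\]
That is, $E(b,a)\leqp(b,a)$. By (\ref{kt}), $(a,b)\leqp(b,a)$, so $(a,b)$ is
consistent.

Finally, $E^1(\cdot,y)$ decreases as $y$ increases, and $E^2(x,\cdot)$
decreases as $x$ increases. By (\ref{cmp}), $E^{\st}$ is monotone. Applying
(\ref{cmp}) to $E^1(\cdot,y)\leq E^2(y,\cdot)$ gives (\ref{ss}) for $E^{\st}$.
\eop

In particular, the first two assertions hold for $E^{\st}$ as well.

\section{PARTIAL APPROXIMATIONS}

We recall the definitions of \cite{dmt02}. Let $O$ be any operator on $L$. A
{\em partial approximation} of $O$ is a monotone operator $A\colon\LC\to\LC$
with $A(z,z)=(O(z),O(z))$ for all $z\in L$. These operators form the set
$\Appx(O)$, ordered pointwise by $\leqp$. Since $z\in[x,y]$ means
$(x,y)\leqp(z,z)$, every $A\in\Appx(O)$ satisfies
\begin{equation}\label{sand}
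A^1(x,y)\leq O(z)\leq A^2(x,y) \quad\mbox{for all } z\in[x,y].
\end{equation}

A pair $(a,b)\in\LC$ is {\em $A$-reliable} if $(a,b)\leqp A(a,b)$. For such a
pair, and for $x\leq b$ and $y\geq a$, (\ref{sand}) gives
\[
A^1(x,b)\leq O(b)\leq A^2(a,b)\leq b, \qquad
a\leq A^1(a,b)\leq O(a)\leq A^2(a,y).
\]
Thus $A^1(\cdot,b)$ is a monotone operator on the complete lattice $[\bot,b]$,
and $A^2(a,\cdot)$ is one on $[a,\top]$. Their least fixpoints in these
intervals are denoted by $b^\downarrow$ and $a^\uparrow$, and
$(b^\downarrow,a^\uparrow)$ is the {\em stable revision} of $(a,b)$. A {\em
stable fixpoint} of $A$ is an $A$-reliable pair equal to its stable revision.
If $(x,x)$ is such a pair, $x$ is an {\em $A$-stable fixpoint} of $O$.

We now extend $A$ to all pairs. For $r\in L^2$, let
\[
\hA(r)=\lub_p\{A(q)\colon q\in\LC,\ q\leqp r\}.
\]
The next proposition is the key step of the proof.

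\begin{proposition}\label{ext}
For every $A\in\Appx(O)$, the operator $\hA$ agrees with $A$ on $\LC$ and is
subsymmetric.
\end{proposition}
Proof: The set defining $\hA(r)$ grows with $r$, so $\hA$ is monotone. If
$r\in\LC$, then $A(r)$ is the greatest element of that set, so $\hA(r)=A(r)$.

Let $x,y\in L$. By definition,
\begin{align*}
\hA^1(x,y)&=\lub\{A^1(u,v)\colon u\leq v,\ u\leq x,\ y\leq v\},\\
\hA^2(y,x)&=\glb\{A^2(u',v')\colon u'\leq v',\ u'\leq y,\ x\leq v'\}.
\end{align*}
Take any $(u,v)$ and $(u',v')$ as in these formulas. Then $u\leq x\leq v'$ and
$u'\leq y\leq v$, so $z=\lub\{u,u'\}$ lies in both $[u,v]$ and $[u',v']$. By
(\ref{sand}),
\[
A^1(u,v)\leq O(z)\leq A^2(u',v').
\]
Hence $\hA^1(x,y)\leq\hA^2(y,x)$.
\eop

Any subsymmetric extension of $A$ can be used to find its stable fixpoints.

\begin{proposition}\label{agree}
Let $A\in\Appx(O)$ and let $E$ be a subsymmetric operator that agrees with $A$
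on $\LC$.
\begin{enumerate}
\item If $(a,b)$ is $A$-reliable, $(c,d)=E^{\st}(a,b)$, then $c=b^\downarrow$.
If moreover $a\leq c$, then $d=a^\uparrow$.
\item The stable fixpoints of $A$ are exactly the consistent fixpoints of
$E^{\st}$.
\end{enumerate}
\end{proposition}
Proof: For the first part, recall that $c$ and $d$ are the least fixpoints of
$E^1(\cdot,b)$ and $E^2(a,\cdot)$ in all of $L$. So it suffices to check that
they lie in $[\bot,b]$ and $[a,\top]$, respectively. Since $b^\downarrow$ is a
fixpoint of $E^1(\cdot,b)$, we have $c\leq b^\downarrow\leq b$. By Proposition
\ref{sub}, $(c,d)$ is consistent, so $a\leq c$ implies $a\leq d$.

For the second part, let $(a,b)\in\LC$ and $(c,d)=E^{\st}(a,b)$. If $(a,b)$ is
a stable fixpoint of $A$, the first part gives $c=b^\downarrow=a$ and then
$d=a^\uparrow=b$. Conversely, if $(c,d)=(a,b)$, then $(a,b)$ is a fixpoint of
$E$ and so is $A$-reliable. The first part gives
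$(b^\downarrow,a^\uparrow)=(c,d)=(a,b)$.
\eop

We can now prove the first of the three statements.

\begin{theorem}\label{exist}
Let $O$ be an operator on a complete lattice $L$ and let $A\in\Appx(O)$. Then
$A$ has a least fixpoint $\KK(A)$ and a least stable fixpoint $\WF(A)$. For
every subsymmetric extension $E$ of $A$, and in particular for $E=\hA$,
\[
\KK(A)=\lfp(E)\leqp\lfp(E^{\st})=\WF(A).
\]
Moreover, the transfinite sequence obtained from $(\bot,\top)$ by stable
revision, with least upper bounds at limit ordinals, is well defined and
increasing, and its limit is $\WF(A)$.
\end{theorem}
Proof: An extension $E$ exists by Proposition \ref{ext}. The fixpoints of $A$
are the consistent fixpoints of $E$. By Proposition \ref{agree}, the stable
fixpoints of $A$ are the consistent fixpoints of $E^{\st}$. Both $\lfp(E)$ and
$\lfp(E^{\st})$ are consistent by Proposition \ref{sub}, so they are the least
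elements of these two sets. The inequality between them holds because
$\lfp(E^{\st})$ is a fixpoint of $E$.

For the last clause, let $s_\alpha$ be the iterates of $E^{\st}$. They
increase to $\WF(A)$, so they are consistent, and the bounds taken at limit
ordinals are also least upper bounds in $\LC$. If $s_\alpha$ is $A$-reliable,
then $s_{\alpha+1}$ is its stable revision, by the first part of Proposition
\ref{agree} and because $s_\alpha\leqp s_{\alpha+1}$. So only reliability
remains to be checked. Writing $s_\beta=(a,b)$ and $s_{\beta+1}=(c,d)$, we
have
\[
s_{\beta+1}=(E^1(c,b),E^2(a,d))\leqp E(c,d)\leqp E(s_\alpha)
\quad\mbox{for all } \beta<\alpha.
\]
Therefore $s_\alpha=\lub_p\{s_{\beta+1}\colon\beta<\alpha\}\leqp
E(s_\alpha)=A(s_\alpha)$.
\eop

\section{ULTIMATE APPROXIMATIONS}

The operators $\hA$ and $\hA^{\st}$ act on a lattice that does not depend on
$A$. Two approximations can therefore be compared directly.

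\begin{theorem}\label{compare}
Let $O$ be an operator on a complete lattice $L$, and let $A,B\in\Appx(O)$
satisfy $A\leqp B$. Then $\KK(A)\leqp\KK(B)$ and $\WF(A)\leqp\WF(B)$. The
operators $A$ and $B$ have the same exact fixpoints, and every $A$-stable
fixpoint of $O$ is $B$-stable.
\end{theorem}
Proof: The definition of the extension gives $\hA\leqp\hB$. Applying
(\ref{cmp}) in each coordinate gives $\hA^{\st}\leqp\hB^{\st}$. Both
inequalities now follow from Theorem \ref{exist} and from (\ref{cmp}) applied
in $L^2$.

The exact fixpoints are the same because $A$ and $B$ agree on exact pairs. If
$x$ is $A$-stable, then by Proposition \ref{agree},
\[
(x,x)=\hA^{\st}(x,x)\leqp\hB^{\st}(x,x).
\]
The last pair is consistent by Proposition \ref{sub}, so it equals $(x,x)$. By
Proposition \ref{agree} again, $x$ is $B$-stable.
\eop

It remains to exhibit the most precise approximation. For $(x,y)\in\LC$, write
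$O([x,y])=\{O(z)\colon z\in[x,y]\}$ and let
\[
U_O(x,y)=\bigl(\glb(O([x,y])),\ \lub(O([x,y]))\bigr).
\]
The formula and its verification are from \cite{dmt02}. The verification
already proves existence, so we omit the separate existence argument given
there.

\begin{theorem}\label{ult}
Let $O$ be an operator on a complete lattice $L$. Then $U_O$ is the greatest
element of $\Appx(O)$. For all $A\in\Appx(O)$ we have $\KK(A)\leqp\KK(U_O)$
and $\WF(A)\leqp\WF(U_O)$, and every $A$-stable fixpoint of $O$ is
$U_O$-stable.
\end{theorem}
Proof: The set $O([x,y])$ is nonempty, shrinks as $(x,y)$ gains precision, and
equals $\{O(x)\}$ when $x=y$. Hence $U_O\in\Appx(O)$. By (\ref{sand}),
$A\leqp U_O$ for every $A\in\Appx(O)$. Theorem \ref{compare} gives the rest.
\eop

This completes the proof of the ultimate approximation theorem.

\section{ULTIMATE SEMANTICS FOR LOGIC PROGRAMMING}

The comparison with the standard semantics of programs, made in \cite{dmt02},
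follows from the same propositions. Let $P$ be a propositional normal logic
program and let $L$ be the lattice of sets of its atoms. Let $\Psi(I,J)$
consist of the heads of the rules whose positive body atoms all lie in $I$ and
whose negated atoms all lie outside $J$. Put
\[
T_P(I)=\Psi(I,I) \quad\mbox{and}\quad
{\cal T}_P(I,J)=(\Psi(I,J),\Psi(J,I)).
\]
In the usual algebraic presentation \cite{fi02,dmt00}, the Kripke-Kleene model
of $P$ is $\lfp({\cal T}_P)$, the well-founded model is
$\lfp({\cal T}_P^{\st})$, and $I$ is a stable model if $(I,I)$ is a fixpoint of
${\cal T}_P^{\st}$. Their {\em ultimate} counterparts are $\KK(U_{T_P})$,
$\WF(U_{T_P})$ and the $U_{T_P}$-stable fixpoints of $T_P$.

\begin{corollary}
The ultimate Kripke-Kleene and well-founded models of a propositional normal
program $P$ are at least as precise as the standard ones, and every stable
model of $P$ is an ultimate stable model.
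\end{corollary}
Proof: The operator ${\cal T}_P$ is monotone and symmetric. By Proposition
\ref{sub}, its restriction $A$ to $\LC$ belongs to $\Appx(T_P)$. Proposition
\ref{agree} and Theorem \ref{exist}, with $E={\cal T}_P$, identify the
standard models with $\KK(A)$, $\WF(A)$ and the $A$-stable fixpoints of $T_P$.
Now apply Theorem \ref{ult}.
\eop

\section{CONCLUSIONS AND DISCUSSION}

The proof rests on the identity $\WF(A)=\lfp(\hA^{\st})$. Each of the steps
\[
A\ \mapsto\ \hA\ \mapsto\ \hA^{\st}\ \mapsto\ \lfp(\hA^{\st})
\]
is defined without side conditions and preserves precision. Inequality
(\ref{ss}) guarantees that the result is consistent and is the intended
fixpoint.

This removes the theory of prudent pairs from the argument, that is,
Propositions 3.3, 3.4 and 3.6, Corollary 3.5 and Lemma 4.1 of \cite{dmt02}.
Prudence, the condition $a\leq b^\downarrow$, appears only as a hypothesis in
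Proposition \ref{agree}. The monotonicity of stable revision, which is the
most delicate step in \cite{dmt02}, is replaced by an instance of (\ref{cmp}).
The existence and comparison of the fixpoints use neither ordinals nor a
fixpoint theorem for chain-complete posets.

Finally, let us see why symmetry had to be weakened. If $E$ and $F$ are
symmetric and $E\leqp F$, then
\[
E^1(x,y)\leq F^1(x,y)=F^2(y,x)\leq E^2(y,x)=E^1(x,y),
\]
so $E=F$. Thus no choice of symmetric extensions can preserve a strict
inequality between partial approximations. The least extensions preserve every
such inequality, and they retain the half of symmetry that the proof needs.

\end{document}
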